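\documentclass{amsart}

\newtheorem{thm}{Theorem}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\qq}{\overline{q}}

\begin{document}

\title[Continuity of closed networks: a short proof]{A Short Proof of the
Continuity Theorem for Large Closed Queueing Networks with a Bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns a closed network in which $N$ units circulate between a
hub with state dependent service times and $k$ exponential single-server
satellite stations, exactly one of which is a bottleneck. Abramov bounded the
parameter $\varphi$ of the limiting queue-length distribution in a
non-bottleneck station, assuming that the service times in the hub have a
finite second moment and lack memory up to a uniform error $\epsilon$. We
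obtain these bounds from one double integral and Jensen's inequality. The
proof gives $|\varphi-\rho|\leq\epsilon(1-\ell)$, where $\rho$ and $\ell$ are
the values of the parameter for Poisson and for equally spaced arrivals of the
same rate. This improves the original estimate by the factor $2/p$, where $p$
is the routing probability. One of the original bounds contains a
miscalculated second moment. We prove it with the correct moment and show that
the correction is necessary when $p<1/2$. The limiting distribution is derived
separately, at fixed positive times and for nondegenerate service times.
\end{abstract}

\maketitle

\section{Introduction}\label{Introduction}

The subject of this paper is the continuity theorem of Abramov \cite{A09} for
large closed queueing networks with a bottleneck. That theorem estimates the
error made in the queue-length distributions when almost memoryless service
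times are treated as exponential. Our aim is to prove it by an elementary
calculation.

The network has $N$ units, a hub and $k\geq2$ single-server satellite
stations. A unit that leaves the hub chooses station $j$ with probability
$p_j>0$, receives an exponential service of rate $N\mu_j$ there, and goes back
to the hub. At time $0$ all units are in the hub and a service begins.

Networks of this kind were considered by Whitt \cite{W84}. Kogan and Liptser
\cite{KL} found the non-stationary limits for a Markovian network with one
bottleneck, and non-Markovian versions were treated by Abramov \cite{A00},
\cite{A01}. The model of \cite{A09}, which we adopt, is specified by the
following assumptions.

\smallskip
\noindent({\bf i}) The hub serves one unit at a time. A service that begins
with $K$ units in the hub lasts $\zeta/K$, where the \emph{requirement}
$\zeta$ is a positive random variable with distribution function $G$,
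Laplace--Stieltjes transform $\widehat G$, mean $1/\lambda$ and second moment
$r<\infty$. Requirements, routing choices and satellite service times are all
independent.

\smallskip
\noindent({\bf ii}) Station $k$ is the only bottleneck: $\mu_k<\lambda p_k$,
and $\mu_j>\lambda p_j$ for $j<k$.

\smallskip
Closeness to the exponential distribution is expressed by the condition
\begin{equation}\label{memory}
\bigl|\PP\{\zeta\leq x+y\mid\zeta>y\}-G(x)\bigr|\leq\epsilon
\end{equation}
for all $x,y\geq0$ with $\PP\{\zeta>y\}>0$. For $j<k$ and $t\geq0$ put
\[
\qq(t)=1-\frac{\lambda p_k-\mu_k}{\lambda p_k}
\bigl(1-\e^{-\lambda p_kt}\bigr),\qquad
\rho_j(t)=\frac{\lambda p_j\qq(t)}{\mu_j}\in(0,1),
\]
and let $\varphi_j(t)$ be the root in $(0,1)$ of the equation
\begin{equation}\label{root}
z=\widehat H_j(\mu_j-\mu_jz),\qquad
\widehat H_j(s)=\frac{p_j\widehat G(s/\qq(t))}{1-(1-p_j)\widehat G(s/\qq(t))}.
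\end{equation}
Here $\widehat H_j$ is the transform of a geometric sum of copies of
$\zeta/\qq(t)$. There is exactly one such root, because
$\widehat H_j(\mu_j-\mu_jz)$ is strictly convex, is positive at $z=0$, and has
value $1$ and slope $1/\rho_j(t)>1$ at $z=1$. The number $\varphi_j(t)$ is the
ratio in the limiting queue-length distribution \eqref{law} below. For
exponential $G$ it equals $\rho_j(t)$. The main results of \cite{A09}, Theorems
4.1 and 4.2 there, bound $\varphi_j(t)-\rho_j(t)$ under condition
\eqref{memory}.

Continuity of queues has been studied since Kennedy \cite{K72} and Whitt
\cite{W74}; for quantitative results see Zolotarev \cite{Z76} and van Dijk and
Miyazawa \cite{DM}. The proof in \cite{A09} first converts \eqref{memory} into
a bound on the Kolmogorov distance to the exponential distribution, using the
theorem of Azlarov and Volodin \cite{AV} or its refinement in \cite{A08a}. It
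carries this bound through the geometric sum term by term. It then applies
Rolski's extremal bounds \cite{R72} and a perturbation theorem for the root
\cite[Theorem 2.3]{A08b}, which is stated for two distributions having the same
first two moments.

We use none of these results. By \eqref{root}, the difference
$\varphi_j(t)-\rho_j(t)$ is a weighted integral of
$\PP\{\zeta>x+y\}-\PP\{\zeta>x\}\PP\{\zeta>y\}$, and condition \eqref{memory}
bounds this integrand directly. In effect we compare $G$ with its equilibrium
(stationary excess) distribution. That is a familiar device in exponential
approximation: see Brown \cite{B90}, Pek\"oz and R\"ollin \cite{PR} and, for
queues, Gaunt and Walton \cite{GW}. Bounding a queue by means of residual
interarrival times goes back to Marshall \cite{M68}. What is added here is the
use of the symmetry of the integrand, together with an application of Jensen's
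inequality that supplies the required constant and also reproves Rolski's
bounds.

The paper is arranged as follows. Sections \ref{Hub} and \ref{Satellite}
derive the limiting distribution, in place of the discretization and level
crossing arguments of \cite{A09}. They are included so that the queueing
interpretation of $\varphi_j(t)$ need not be quoted. Section \ref{Continuity}
contains the continuity theorem and its whole proof. It uses only the
definitions above and can be read first. The Appendix discusses the
miscalculated constant in \cite{A09}.

\section{The hub of a large closed network with one bottleneck}\label{Hub}

In this section we find the limiting speed of the hub by the standard
reflection argument for fluid limits (see, e.g., \cite{CY}).

Stretch time by the factor $N$. A service that begins with $K$ units in the hub
then processes its requirement at \emph{speed} $K/N\leq1$. Let $x_N(u)$ be the
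speed at time $u$, taken to be zero when the hub is empty, and let
$W_N(u)=\int_0^ux_N(v)\dd v$. Let $R$ be the renewal counting process of the
successive requirements $\zeta_1,\zeta_2,\ldots$, and let $R_j$ count those
renewals that are routed to station $j$. Let $S_j$ be the Poisson process, of
rate $\mu_j$, of potential departures from station $j$. The queue-length there
is
\begin{equation}\label{reflection}
Z_j=\Gamma(R_j\circ W_N-S_j),\qquad
\Gamma f(u)=\sup_{0\leq v\leq u}[f(u)-f(v)],
\end{equation}
and the hub contains $K_N=N-\sum_jZ_j$ units. In the original time the
queue-length is $Q_j(t)=Z_j(Nt)$.

Fix $t_0>0$. The function $\lambda p_j\int_0^t\qq(v)\dd v-\mu_jt$ decreases if
$j<k$, so $\Gamma$ maps it to $0$. If $j=k$, it equals the increasing function
$1-\qq(t)$, which $\Gamma$ leaves unchanged. The map $\Gamma$ is Lipschitz with
constant $2$ in the uniform norm. Hence, by the strong law of large numbers for
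$R_j$ and $S_j$, almost surely and uniformly in $t\leq t_0$,
\begin{equation}\label{gronwall}
\Bigl|\frac{K_N(Nt)}{N}-\qq(t)\Bigr|
\leq o(1)+2\lambda\int_0^t|x_N(Nv)-\qq(v)|\dd v.
\end{equation}

Put $\delta=\mu_k/(2\lambda p_k)$, so that $\qq>2\delta$, and let $\theta_N$ be
the first $t$ with $K_N(Nt)<\delta N$. For $t<\theta_N$, $t\leq t_0$, the
service in progress at time $Nt$ lasts at most
\[
\delta^{-1}\max\{\zeta_n:n\leq R(Nt_0)+1\}=o(N).
\]
Only $o(N)$ units have returned to the hub since it began, and so
$x_N(Nt)=K_N(Nt)/N+o(1)$ uniformly in these $t$. By Gronwall's inequality, the
left-hand side of \eqref{gronwall} tends to zero uniformly on
$[0,\min\{\theta_N,t_0\}]$. Since $\qq>2\delta$, this forces $\theta_N>t_0$ for
large $N$. Therefore
\begin{equation}\label{fluid}
\sup_{t\leq t_0}|x_N(Nt)-\qq(t)|\to0\quad\text{almost surely.}
\end{equation}

\section{The queue-length distribution in a non-bottleneck
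station}\label{Satellite}

In this section $G$ is assumed to be nondegenerate, that is, not concentrated
at one point. This follows from the assumption $r>2/\lambda^2$ made in
\cite{A09}. Fix $j<k$, $t>0$ and $i\geq1$, and write $q=\qq(t)$ and
$P_i=\rho_j(t)[\varphi_j(t)]^{i-1}[1-\varphi_j(t)]$.

Let us first recall the classical facts about a $GI/M/1$ queue with
interarrival transform $\widehat H$, service rate $\mu$ and load $\rho<1$ (see
\cite{As}, \cite{T62}). From any initial queue-length, the queue regenerates at
the arrivals that find it empty, and the cycles have finite mean. The long-run
fraction of time with $i$ customers is $\rho\varphi^{i-1}(1-\varphi)$, where
$\varphi\in(0,1)$ solves $z=\widehat H(\mu-\mu z)$.

Let $Y_m$ be the queue that starts with $m$ customers and has arrivals
$R_j(qu)$ and potential departures $S_j(u)$. Its interarrival transform is
$\widehat H_j$. A cycle may consist of a single interarrival time of any
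possible length. So the cycle length is non-lattice if $G$ is, and has span
$d/q$ if $G$ has span $d$. The key renewal theorem gives, for each $m$,
\begin{equation}\label{renewal}
f_m(u):=\PP\{Y_m(u)=i\}=f(u)+o(1),\qquad u\to\infty.
\end{equation}
In the non-lattice case $f\equiv P_i$. In the lattice case $f$ does not depend
on $m$, has period $d/q$, and has mean $P_i$ over a period. In that case $f_m$
is $\mu_j$-Lipschitz between lattice points, because no arrivals occur there.
This makes \eqref{renewal} uniform over the period and $f$ continuous off the
lattice.

We compare station $j$ with $Y_m$ on a bounded interval preceding $Nt$. Fix
$L>0$, let $\sigma$ be the first service completion in the hub after $Nt-L$,
and put $U=Nt-\sigma$.

\subsection{The state at time $\sigma$}
We show that the event $A=\{Z_j(\sigma)\leq2B+1,\ U\geq L-B\}$ satisfies
\begin{equation}\label{tight}
\limsup_{N\to\infty}\,(1-\PP(A))\leq\alpha(B),
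\end{equation}
where $\alpha(B)$ does not depend on $L$ and vanishes as $B\to\infty$.

The speed never exceeds $1$. Restarting at the first completion in a given
interval of length $n+1$, we see that the number of arrivals to station $j$ in
that interval is stochastically at most $1+R_j(n+1)$. Choose
$\gamma\in(\lambda p_j,\mu_j)$ and split the supremum in \eqref{reflection}
according to the integer part $n$ of $u-v$. For all $u$ and $N$ this gives
\[
\PP\{Z_j(u)>2B\}\leq\sum_{n\geq0}
\bigl[\PP\{1+R_j(n+1)>\gamma n+B\}+\PP\{S_j(n)<\gamma n-B\}\bigr].
\]
The series converges for $B=0$ by Chernoff's bound, so its sum vanishes as
$B\to\infty$. Moreover, $Z_j(\sigma)\leq Z_j(Nt-L)+1$.

Similarly, the mean number of hub services that begin in a unit interval is at
most $1+\E R(1)$, and each requirement is independent of the starting time of
its service. By \eqref{fluid}, the speed exceeds $\delta$ throughout $[0,Nt]$
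with probability tending to $1$. Splitting according to the starting time of
the service in progress at $Nt-L$, we obtain
\[
\limsup_{N\to\infty}\PP\{U<L-B\}
\leq[1+\E R(1)]\sum_{n\geq0}\PP\{\zeta>\delta(n+B)\}.
\]
Since $\E\zeta<\infty$, \eqref{tight} follows.

\subsection{The phase in the lattice case}
Suppose that $G$ has span $d$. We show that $U$ is asymptotically uniform
modulo $d/q$. We have $W_N(\sigma)\in d\mathbb Z$, and
$qU=W_N(Nt)-W_N(\sigma)+o_\PP(1)$ by \eqref{fluid} and \eqref{tight}. So it
suffices to prove that $\E\e^{\mathrm{i}\omega W_N(Nt)}\to0$ for every
$\omega\neq0$.

Call a hub service \emph{quiet} if none of $S_1,\ldots,S_k$ jumps during it. A
service with speed $x$ and requirement $z$ is quiet with probability
$\e^{-\mu z/x}$, where $\mu=\mu_1+\cdots+\mu_k$. Fix $t'\in(0,t)$ and $n\geq1$,
and take the first $n$ quiet services that begin after $Nt'$. Denote their
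requirements by $\xi_l$ and their speeds by $x^{(l)}$. Services of speed at
least $\delta$ are quiet with probability at least $\widehat G(\mu/\delta)>0$.
Hence the chosen services end by time $Nt'+o_\PP(N)$, and
$x^{(l)}\to\qq(t')$ in probability.

Cut these $n$ services out of the time axis, keeping a record of the
transitions they cause. The transition caused by a quiet service does not
depend on its length, and the network starts afresh from its current state at
each completion in the hub. Therefore, given the shortened history, the $\xi_l$
are independent, with laws proportional to $\e^{-\mu z/x^{(l)}}\dd G(z)$.

The removed time is $V=\sum_l\xi_l/x^{(l)}=O_\PP(1)$. Let $W^*$ be the work
done by the hub up to time $Nt$ of the shortened history. With probability
tending to $1$ it equals $W_N(Nt+V)-\sum_l\xi_l$. So, by \eqref{fluid},
\[
W_N(Nt)=W^*+\kappa\sum_{l=1}^n\xi_l+o_\PP(1),\qquad
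\kappa=1-\frac{q}{\qq(t')}>0.
\]
Conditioning on the shortened history yields
\[
\limsup_{N\to\infty}\bigl|\E\e^{\mathrm{i}\omega W_N(Nt)}\bigr|
\leq\bigl|\E\e^{\mathrm{i}\omega\kappa\xi}\bigr|^n,
\]
where the law of $\xi$ is proportional to $\e^{-\mu z/\qq(t')}\dd G(z)$. Take
two atoms $z_1<z_2$ of $G$, and choose $t'$ so close to $t$ that
$|\omega|\kappa(z_2-z_1)<2\pi$. Then $|\E\e^{\mathrm{i}\omega\kappa\xi}|<1$,
and the claim follows by letting $n\to\infty$.

\subsection{Passage to the limit}
Let $L>B$ and $0<\eta<1$. The requirements, routing choices and Poisson
increments after $\sigma$ are independent of $(Z_j(\sigma),U)$. Use them to
drive $Y_m$, with $m=Z_j(\sigma)$. On the event $A$, by \eqref{fluid}, the
arrival epochs of station $j$, counted from $\sigma$, differ from those of
$Y_m$ by $o_\PP(1)$ on bounded intervals. Almost surely no arrival of $Y_m$
coincides with a potential departure. Thus on $A$, outside an event of
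probability $o(1)$, we have $Z_j(Nt)=Y_m(U)$ unless $Y_m$ has an arrival within
distance $\eta$ of $U$.

The probability that $A$ occurs together with such an arrival has upper limit
at most $C_0\eta$ when $L$ is large, where $C_0$ does not depend on $B$, $L$ or
$\eta$. In the non-lattice case this follows from Blackwell's renewal theorem,
since $U\geq L-B$. In the lattice case it follows from the uniformity of the
phase. In both cases $\E f(U)\to P_i$. Hence, for large $L$,
\[
\limsup_{N\to\infty}|\PP\{Z_j(Nt)=i\}-P_i|\leq\alpha(B)+C_0\eta
+\sup_{\substack{m\leq2B+1\\ u\geq L-B}}|f_m(u)-f(u)|.
\]
Let $L\to\infty$ using \eqref{renewal}, and then let $B\to\infty$ and
$\eta\to0$. We have proved the following form of \cite[Theorem 3.1]{A09}.

\begin{thm}\label{thm0}
Assume {\rm({\bf i})} and {\rm({\bf ii})}, and let $G$ be nondegenerate. For
$j<k$, $t>0$ and $i\geq1$,
\begin{equation}\label{law}
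\lim_{N\to\infty}\PP\{Q_j(t)=i\}
=\rho_j(t)[\varphi_j(t)]^{i-1}[1-\varphi_j(t)].
\end{equation}
\end{thm}

\section{Continuity of the queue-length distributions}\label{Continuity}

\subsection{Formulation of the main result}
The first two moments of the distribution with transform $\widehat H_j$ are
\begin{equation}\label{moments}
a_j(t)=\frac{1}{\lambda p_j\qq(t)},\qquad
b_j(t)=[a_j(t)]^2\bigl[p_j\lambda^2r+2(1-p_j)\bigr],
\end{equation}
as is checked below. Let $\ell_j(t)\in(0,1)$ be the least root of
$z=\e^{-a_j(t)\mu_j(1-z)}$. From now on $j$ and $t$ are fixed, and we write
$p,\rho,\varphi,\ell,a,b$ without them.

\begin{thm}\label{thm1}
Assume {\rm({\bf i})} and {\rm({\bf ii})}, and let \eqref{memory} hold for some
$\epsilon>0$. Then, for every $j<k$ and $t\geq0$,
\begin{equation}\label{main}
|\varphi-\rho|\leq\epsilon(1-\ell)
\end{equation}
and
\begin{equation}\label{rolski}
\ell\leq\varphi\leq1+\frac{a^2}{b}(\ell-1).
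\end{equation}
Consequently, for every $C\geq1$,
\begin{equation}\label{combined}
\begin{aligned}
\varphi&\geq\rho-\min\bigl\{\rho-\ell,\ C\epsilon(1-\ell)\bigr\},\\
\varphi&\leq\rho+\min\Bigl\{1+\frac{a^2}{b}(\ell-1)-\rho,\
C\epsilon(1-\ell)\Bigr\}.
\end{aligned}
\end{equation}
\end{thm}

Theorem 4.1 of \cite{A09} is \eqref{combined} with $C=2/p$. Theorem 4.2 of
\cite{A09} is \eqref{combined} with $C=1/p$, under the further assumption that
$G$ is new better than used (NBU) or new worse than used (NWU). We need neither
this assumption, nor $r>2/\lambda^2$, nor the smallness of $\epsilon$. In
\cite{A09} the symbol $b$ stands for the same second moment as here, but its
printed value contains a slip; see the Appendix. The inequalities
\eqref{rolski} are due to Rolski \cite{R72}.

\subsection{Preliminary derivations and the proof of the theorem}
Put $X=\lambda\zeta$ and $T=p(X_1+\cdots+X_\tau)$, where the $X_n$ are copies
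of $X$, $\PP\{\tau=n\}=p(1-p)^{n-1}$ for $n\geq1$, and all these variables are
independent. Then $aT$ has transform $\widehat H_j$, $\E X=\E T=1$, and
\[
\E T^2=p^2\bigl[\E\tau\,\E X^2+\E\tau(\tau-1)\bigr]=p\lambda^2r+2(1-p).
\]
This confirms \eqref{moments}. Since $a\mu_j=1/\rho$, the equations defining
$\varphi$ and $\ell$ read
\begin{equation}\label{roots}
\varphi=\E\e^{-(1-\varphi)T/\rho},\qquad \ell=\e^{-(1-\ell)/\rho}.
\end{equation}

The function
\[
M(z)=\int_0^1z^u\dd u=\frac{1-z}{\log(1/z)},\qquad 0<z<1,
\]
is strictly increasing, and $M(\ell)=\rho$ by \eqref{roots}. If $Y\geq0$ and
$\E Y=1$, then $Y\dd\PP$ is a probability measure. Jensen's inequality for this
measure gives
\[
\e^{-us\E Y^2}\leq\E[Y\e^{-usY}]\leq\bigl(\E[Y\e^{-sY}]\bigr)^u,
\qquad s>0,\quad 0\leq u\leq1.
\]
Integrating over $u$, we obtain
\begin{equation}\label{jensen}
M\bigl(\e^{-s\E Y^2}\bigr)\leq\frac{1-\E\e^{-sY}}{s}
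\leq M\bigl(\E[Y\e^{-sY}]\bigr).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm1}]
Put
\[
s=\frac{p(1-\varphi)}{\rho},\qquad g=\E\e^{-sX},\qquad
h=\frac{1-g}{s},\qquad w=\E[X\e^{-sX}].
\]
Equation \eqref{root} says that $\varphi=pg/[1-(1-p)g]$. Equivalently,
$\varphi=cg$ with $c=p+(1-p)\varphi\in(0,1]$. Then
$c(1-g)=c-\varphi=p(1-\varphi)=\rho s$, so that
\begin{equation}\label{pair}
\varphi=cg,\qquad\rho=ch.
\end{equation}

Consider
\[
D(x,y)=\PP\{X>x+y\}-\PP\{X>x\}\PP\{X>y\},\qquad x,y\geq0.
\]
Condition \eqref{memory} gives $|D(x,y)|\leq\epsilon\PP\{X>y\}$. As $D$ is
symmetric, we may take $y$ to be the larger argument, and so
\begin{equation}\label{symmetric}
|D(x,y)|\leq\epsilon\,\PP\{X>x,\ X>y\}.
\end{equation}
Since $\int_0^\infty\PP\{X>u\}\dd u=1$ and
$\int_0^\infty\e^{-su}\PP\{X>u\}\dd u=h$,
\[
\int_0^\infty\!\!\int_0^\infty s\e^{-sx}D(x,y)\dd x\dd y
=\int_0^\infty(1-\e^{-su})\PP\{X>u\}\dd u-sh=g-h.
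\]
Hence \eqref{pair} and \eqref{symmetric} give
\[
|\varphi-\rho|\leq|g-h|
\leq\epsilon\,\E\int_0^X\!\!\int_0^Xs\e^{-sx}\dd x\dd y=\epsilon(1-w).
\]
By \eqref{pair} and \eqref{jensen}, $M(\ell)=\rho\leq h\leq M(w)$. Thus
$w\geq\ell$, which proves \eqref{main}.

Now put $v=(1-\varphi)/\rho$ and apply \eqref{jensen} to $T$ at the point $v$.
By \eqref{roots}, the middle term equals $\rho=M(\ell)$. Therefore
$\e^{-v\E T^2}\leq\ell=\e^{-(1-\ell)/\rho}$, that is,
$(1-\varphi)b/a^2\geq1-\ell$. This is the upper bound in \eqref{rolski}.
Finally, $\varphi=\E\e^{-vT}\geq\e^{-v}$ by Jensen's inequality. So
$M(\varphi)\geq(1-\varphi)/v=M(\ell)$, which is the lower bound. Combining
\eqref{main} and \eqref{rolski} gives \eqref{combined}.
\end{proof}

\section*{Appendix: The value of $b_j(t)$}

The variance of $\tau$ is $\frac1p+\frac{1-2p}{p^2}$. In \cite{A09} the first
term appears as $\frac1{1-p}$. As a result, the value $b^\circ$ printed there
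for the second moment satisfies
\[
\frac{b^\circ}{a^2}=\frac{b}{a^2}-\beta,\qquad\beta=\frac{p(1-2p)}{1-p}.
\]
Only the upper bound in \eqref{rolski} is affected. If $p\geq1/2$, then
$b^\circ\geq b$, and Theorem \ref{thm1} implies both theorems of \cite{A09}
exactly as printed.

If $p<1/2$, then $0<\beta<1$, and the bound with $b^\circ$ can fail for
arbitrarily small $\epsilon$. Indeed, $\rho=M(\ell)$ gives
$(1-\rho)/(1-\ell)\to1/2$ as $\rho\uparrow1$. So we can fix $\rho<1$ such that
\[
1-\frac{1-\ell}{2-\beta}<\rho.\tag{A.1}
\]
For example, if $p=1/4$ and $\ell=3/4$, the two sides are
$19/22=0.863\ldots$ and $0.869\ldots$\,. Such a value of $\rho$ occurs in an
admissible network: take $k=2$, $\lambda=1$, $p_1=p$, any $\mu_2<1-p$, a time
$t>0$ with $\qq(t)>\rho$, and $\mu_1=p\,\qq(t)/\rho$. Now let
\[
1-G(x)=\tfrac12\e^{-x/(1-\eta)}+\tfrac12\e^{-x/(1+\eta)},\qquad0<\eta<1.
\]
The mean is $1$, and $r=2+2\eta^2>2$. Every residual distribution of $G$ is a
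mixture of the same two exponential distributions, with weight at least $1/2$
on the one with the larger mean. Hence $G$ is NWU, and \eqref{memory} holds
with an $\epsilon$ that tends to zero with $\eta$. As $\eta\to0$, we have
$\varphi\to\rho$ by \eqref{main}, while $1+(a^2/b^\circ)(\ell-1)$ tends to the
left-hand side of (A.1). The printed bound is therefore violated for all small
$\eta$.

\begin{thebibliography}{99}

\bibitem{A00} V. M. Abramov, A large closed queueing network with autonomous
service and bottleneck, \emph{Queueing Systems} \textbf{35} (2000).

\bibitem{A01} V. M. Abramov, Some results for large closed queueing networks
with and without bottleneck: up- and down-crossings approach, \emph{Queueing
Systems} \textbf{38} (2001).

\bibitem{A08a} V. M. Abramov, Continuity theorems for the $M/M/1/n$ queueing
system, \emph{Queueing Systems} \textbf{59} (2008); arXiv:math/0506227.

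\bibitem{A08b} V. M. Abramov, Bounds for the loss probability in large loss
queueing systems, arXiv:0804.2310.

\bibitem{A09} V. M. Abramov, Continuity of large closed queueing networks with
bottlenecks, arXiv:0903.3259.

\bibitem{As} S. Asmussen, \emph{Applied Probability and Queues}, 2nd ed.,
Springer, New York, 2003.

\bibitem{AV} T. A. Azlarov and N. A. Volodin, \emph{Characterization Problems
Associated with the Exponential Distribution}, Springer, New York, 1986.

\bibitem{B90} M. Brown, Error bounds for exponential approximations of
geometric convolutions, \emph{Ann. Probab.} \textbf{18} (1990).

\bibitem{CY} H. Chen and D. D. Yao, \emph{Fundamentals of Queueing Networks},
Springer, New York, 2001.

\bibitem{DM} N. M. van Dijk and M. Miyazawa, Error bounds for perturbing
nonexponential queues, \emph{Math. Oper. Res.} \textbf{29} (2004).

\bibitem{GW} R. E. Gaunt and N. Walton, Stein's method for the single server
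queue in heavy traffic, arXiv:1805.08003.

\bibitem{K72} D. P. Kennedy, The continuity of the single server queue,
\emph{J. Appl. Probab.} \textbf{9} (1972).

\bibitem{KL} Y. Kogan and R. Sh. Liptser, Limit non-stationary behavior of
large closed queueing networks with bottlenecks, \emph{Queueing Systems}
\textbf{14} (1993).

\bibitem{M68} K. T. Marshall, Some inequalities in queuing, \emph{Oper. Res.}
\textbf{16} (1968).

\bibitem{PR} E. A. Pek\"oz and A. R\"ollin, New rates for exponential
approximation and the theorems of R\'enyi and Yaglom, \emph{Ann. Probab.}
\textbf{39} (2011).

\bibitem{R72} T. Rolski, Some inequalities for $GI/M/n$ queues,
\emph{Zastos. Mat.} \textbf{13} (1972).

\bibitem{T62} L. Tak\'acs, \emph{Introduction to the Theory of Queues}, Oxford
University Press, New York, 1962.

\bibitem{W74} W. Whitt, The continuity of queues, \emph{Adv. Appl. Probab.}
\textbf{6} (1974).

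\bibitem{W84} W. Whitt, Open and closed models for networks of queues,
\emph{AT\&T Bell Lab. Tech. J.} \textbf{63} (1984).

\bibitem{Z76} V. M. Zolotarev, On the stochastic continuity of the queuing
systems of type $G|G|1$, \emph{Teor. Veroyatnost. i Primenen.} \textbf{21}
(1976).

\end{thebibliography}

\end{document}
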